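# Transformers Can Unlearn Multiclass Classification In-Context: A Critical Stable Rank for Imbalanced Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context classifiers favor labels that are frequent in the prompt, yet existing multiclass guarantees assume balanced training. We ask what a linear transformer learns when its training prompts are imbalanced, using the spectral data model of Yoon and Yun [2026]. Of $K$ classes, $F$ appear $q$ times per prompt and the others appear once. We find a phase transition at an explicit critical rank, which rises from $o(K)$ to $F/2$ as $q$ passes $\sqrt K$. If the stable rank of the class centers is above this value, the max-margin limit of gradient descent learns in context. If their rank is below it, the ability is acquired and then lost. For a polynomial range of training-set sizes, one gradient step gives test accuracy tending to one, while the limit has test accuracy tending to zero, although no label is corrupted. For $q\gg\sqrt K$, we also compute the exact alignment of the limit with the identity as a function of the spectrum.

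## 1 Introduction

Transformers can classify a query from a few labeled examples in their prompt, an ability called in-context learning (**ICL**). Their predictions lean toward the labels that the prompt contains most often [Zhao et al., 2021].

Yoon and Yun [2026] explain this bias in a linear attention model whose class centers are random with a prescribed spectrum. They train on balanced prompts and show that a large stable rank of the *test* centers protects against imbalance at *test* time. The training spectrum has a minor role in their analysis: any stable rank proportional to the number of classes is enough.

Real pretraining data are rarely balanced. We therefore ask: *how isotropic must the training tasks be when the training prompts are imbalanced?* The constant of proportionality, which is irrelevant under balanced training, turns out to have a critical value.

**Our Contributions.** We keep the architecture, the distribution of class centers and the training algorithm, and change the label counts in the training prompts.

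- We determine the critical stable rank as a function of the imbalance ratio (Theorem 3.3).
- We show that, for spectra of subcritical rank, gradient descent learns ICL in its first step and unlearns it in the limit (Corollary 3.4).
- Under severe imbalance, we obtain the exact asymptotics of the trace-to-Frobenius ratio of the max-margin solution (Theorem 3.5). Earlier max-margin analyses bound this ratio from below.

### 1.1 Related Work

**Theory of ICL.** Frei and Vardi [2025] and Magen and Vardi [2025] analyze max-margin linear attention for two antipodal classes, where label counts have no effect. Yoon and Yun [2026], the closest work, extend that analysis to many classes. The idea of tracking the trace and Frobenius norm comes from these papers. Rysmakhanov et al. [2026] derive cavity predictions for the same two quantities in binary in-context logistic regression with order $d^2$ tasks. Singh et al. [2023] observe that ICL can fade during training as in-weights learning replaces it. Our mechanism is different, since the classes are redrawn in every task.

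**Implicit bias.** Gradient descent on separable data tends to a max-margin direction [Soudry et al., 2018, Ji et al., 2020]. Sagawa et al. [2020] show that this direction can fit minority examples through their noise. Demeter et al. [2020] note that a class inside the convex hull of the others cannot have the largest inner-product score. Both effects occur in our setting, and we locate their onset with the kinematic formula of Amelunxen et al. [2014]. The value one half goes back to Wendel [1962]; see also Donoho and Tanner [2010].

## 2 Preliminaries

**Notation.** We write $\|A\|$ for the operator norm and $\mathrm{sr}(A)=\|A\|_F^2/\|A\|^2$ for the stable rank. $\mathrm{Proj}_Q$ is Euclidean projection onto $Q$, and $t_+=\max\{t,0\}$. All limits are as $d\to\infty$, and $a\ll b$ means $a=o(b)$. We use $o_P$ and $O_P$ for orders in probability, and "w.h.p." for probability tending to one. Positive constants $c,C$ may change between lines and depend only on quantities declared fixed.

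### 2.1 In-context Multiclass Classification

A prompt contains $S_k$ examples of each class $k\in[K]$ and a query $x\in\mathbb R^d$. Let $h_k$ be the sum of the examples of class $k$. Up to a common positive factor, the one-layer linear transformer of Yoon and Yun [2026] gives class $k$ the logit
$$h_k^\top Wx,$$
where $W\in\mathbb R^{d\times d}$ is trained. It predicts the class with the largest logit.

### 2.2 Data Generation and Training Process

We use their task distribution with all inputs divided by $\sqrt d$.

**Definition 2.1.** *Fix a diagonal $\Sigma\in\mathbb R^{K\times d}$ with entries $\sigma_1\ge\dots\ge\sigma_K\ge0$, counts $S_k$, and a query class $k^\star$. The centers $\mu_k$ are the rows of $M=U\Sigma V^\top$, where $U$ and $V$ are independent Haar orthogonal matrices. Each input is its class center plus independent $\mathcal N(0,I_d/d)$ noise. Thus*
$$h_k=S_k\mu_k+\sqrt{S_k}\,z_k,\qquad x=\mu_{k^\star}+z,$$
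*with independent $z,z_1,\dots,z_K\sim\mathcal N(0,I_d/d)$.*

We draw $B$ independent training tasks. A set $\mathcal F$ of $F$ *frequent* classes has $S_k=q$, and the remaining *rare* classes have $S_k=1$. The query class is frequent in $B_F$ tasks and rare in $B_R$ tasks. We write $\nu=\|\Sigma\|_F^2/K$ for the mean squared norm of a center.

Let $W(t)$ be the iterates of gradient descent on the average cross-entropy loss, with $W(0)=0$ and a sufficiently small constant step. The max-margin solution is
$$W_{MM}=\arg\min\|W\|_F\quad\text{s.t.}\quad (h_{\tau,k_\tau^\star}-h_{\tau,k})^\top Wx_\tau\ge1\quad\forall\tau\in[B],\ k\ne k^\star_\tau .$$

### 2.3 Assumptions

The following hold throughout, for a fixed $c_0>0$.

**Assumption 2.2.** *$\mathrm{sr}(\Sigma)\ge c_0K$ and $c_0\le\sigma_1^2\le1/c_0$.*

**Assumption 2.3.** *$F,\,K-F\ge c_0K$, $\ B_F,B_R\ge c_0B$, and $q,B\to\infty$.*

**Assumption 2.4.** *$\log d\ll K\ll d$ and $BK\log^2d\ll d^2$.*

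The first is the spectral assumption of Yoon and Yun, at the smallest signal order they allow. The condition on $B_F$ and $B_R$ holds w.h.p. when query classes are drawn uniformly. The last assumption keeps the number of constraints below the number of parameters.

## 3 Main Results

### 3.1 Alignment of Pre-trained Transformers

Define the *alignment* $\rho(W)=\mathrm{Tr}(W)/\|W\|_F$. Its maximum $\sqrt d$ is attained at the identity. Earlier work shows that large alignment suffices for ICL. We also need the converse.

**Proposition 3.1.** *Draw a test task independently of $W$, with a spectrum $\Lambda$ satisfying $\mathrm{sr}(\Lambda)\ge c_0K$ and with $S\ge1$ examples of the query class. Put $\nu'=\|\Lambda\|_F^2/K$ and*
$$\Gamma=\frac{\rho(W)\,\nu'}{\sqrt{(\nu'+1)(\nu'+1/S)}}.$$

*(a) If no class has more than $S$ examples and $\Gamma\gg\sqrt{\log K}$, the accuracy tends to $1$.*

*(b) If at least $c_0K$ classes have exactly $S$ examples and $\Gamma_+\ll\sqrt{\log K}$, the accuracy tends to $0$.*

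The start of training is insensitive to the shape of the spectrum.

**Proposition 3.2.** *W.h.p. the max-margin problem is feasible and $W(t)$ converges in direction to $W_{MM}$. The first iterate satisfies*
$$\rho(W(1))=(1+o_P(1))\Big(\frac1d+\frac{1+\nu}{\nu B_F}\Big)^{-1/2}.$$

### 3.2 A Critical Stable Rank under Training Label Imbalance

With $g\sim\mathcal N(0,1)$, define the *critical rank*
$$r_c=\min_{t\ge0}\big\{q^2t^2+F\,\mathbb E(g-t)_+^2\big\}.$$
Taking $t$ large shows that $r_c=o(K)$ when $q\ll\sqrt K$. At $q=\sqrt F$ we have $r_c\approx0.39F$. The tangent of $\mathbb E(g-t)_+^2$ at $t=0$ gives $0\le F/2-r_c\le F^2/(2\pi q^2)$, so $r_c=F/2-o(K)$ when $q\gg\sqrt K$. Set
$$\rho_0=\frac{d\sqrt B}{d+B},\qquad \zeta=\frac1{\sqrt q}+\frac Kd+\sqrt{\frac{\log d}{d}}+\frac{\sqrt{BK}\log d}{d}=o(1).$$

**Theorem 3.3.** *Fix $\varepsilon>0$.*

*(a) If $\mathrm{sr}(\Sigma)\ge r_c+\varepsilon K$, then $\rho(W_{MM})\ge c\rho_0$ w.h.p.*

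*(b) If $\mathrm{rank}(\Sigma)\le r_c-\varepsilon K$, then $\rho(W_{MM})_+=O_P(\zeta\rho_0)$.*

Call a spectrum *flat* if its nonzero entries are equal. Its rank and stable rank then coincide, so $r_c$ is the sharp threshold for a guarantee in terms of stable rank. The drop in alignment is large enough to reverse the test outcome.

**Corollary 3.4 (Learning and unlearning).** *Suppose $\log K\ll B\le\min\{q,\ d/(K\log d)\}$. Test on balanced prompts of any length with spectrum $\Sigma$. In probability over the training data:*

1. *The accuracy of $W(1)$ tends to $1$.*
2. *In case (a) of Theorem 3.3, the accuracy of $W_{MM}$ tends to $1$.*
3. *In case (b), the accuracy of $W_{MM}$ tends to $0$. The same holds on fresh tasks from the training distribution.*

For example, let $K=d^{1/3}$, $F=K/2$ and $q=B=\sqrt d$. A flat spectrum of rank $0.26K$ gives $W_{MM}$ limiting accuracy one, and rank $0.24K$ gives it limiting accuracy zero.

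A gap remains with more tasks. In case (b) with $q,B\ge d$, we have $\rho(W_{MM})_+=O_P(\sqrt K\log d)$. By Proposition 3.1, $W_{MM}$ fails on balanced tasks with $\nu'\le1/(K\log^2d)$, however long the prompt. In contrast, $W(1)$ succeeds once $\nu'\gg(\log K)/d$ and $S\ge1/\nu'$.

### 3.3 Exact Alignment under Severe Imbalance

Theorem 3.3 does not cover spectra whose stable rank is subcritical but whose rank is not. For $q\gg\sqrt K$ we can treat these too. Let $a=F/2$ and define
$$\kappa=\inf\Big\{t>0:\sum_{i=1}^K\frac{\sigma_i^2}{\sigma_i^2+t}\le a\Big\},\qquad \omega=\frac{a\kappa}{K-a}.$$
Chebyshev's sum inequality gives $0\le\omega\le\nu$. We will see that $\omega$ is the limiting squared distance from a rare center to the cone generated by the frequent centers.

**Theorem 3.5.** *Suppose $q\gg\sqrt K$, and that either $B=O(d)$ or $\nu-\omega$ is bounded away from zero. Then*
$$\rho(W_{MM})=\sqrt{\frac{d\,X}{(1+Y)(1+X+Y)}}+o_P(\rho_0),$$
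*where*
$$X=\frac{B_R}{d}\cdot\frac{\omega^2}{(1+\nu)(1+\omega)},\qquad Y=\frac{B_R}{d}\cdot\frac{\nu-\omega}{1+\nu}.$$

For a flat spectrum of rank $r$, we have $\omega=\sigma_1^2(r-a)_+/(K-a)$. In general, the leading term is $o(\rho_0)$ exactly when $\omega\to0$. This happens if and only if, for each fixed $\eta>0$, at most $F/2+o(K)$ singular values exceed $\eta$. The formula also shows that the order $\rho_0$ in Theorem 3.3(a) cannot be improved.

## 4 Proof Sketch

Write $W=\alpha I+N$ with $N$ traceless. Task $\tau$ requires $Wx_\tau$ to lie in the polyhedron
$$Q_\tau=\{u:(h_{\tau,k^\star_\tau}-h_{\tau,k})^\top u\ge1\ \ \forall k\ne k_\tau^\star\}.$$
Different tasks constrain nearly orthogonal parts of $N$ (Lemma A.1). Up to small errors, the max-margin problem therefore minimizes $d\alpha^2+L(\alpha)$, where
$$L(\alpha)=\sum_\tau\ell_\tau(\alpha),\qquad \ell_\tau(\alpha)=\frac{\mathrm{dist}^2(\alpha x_\tau,Q_\tau)}{\|x_\tau\|^2}.$$
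Here $\ell_\tau(\alpha)$ is the cost of memorizing whatever $\alpha I$ leaves unsolved in task $\tau$.

A frequent query costs only $O(q^{-2})$, so the rare queries determine $\alpha$. A rare center competes with the scaled centers $q\mu_k$, $k\in\mathcal F$. Above the critical rank, it lies a constant distance outside their convex hull. Increasing $\alpha$ then lowers the cost at a constant rate. Below the critical rank, it lies inside the hull, and the cheapest fit uses only the noise in its single example. Increasing $\alpha$ then saves almost nothing.

For Theorem 3.5 we compute $\ell_\tau$ asymptotically. A sign symmetry reduces projection onto the cone of frequent centers to projection onto the span of a random half of them.

## 5 Discussion

The failure in Corollary 3.4 is caused by the implicit bias. The model can represent a good solution, and the training set contains enough information to find it in one step. The two ends of training depend on different tasks: $\rho(W(1))$ involves only $B_F$, while the formula for $\rho(W_{MM})$ involves only $B_R$. Reweighting the training losses leaves the margin constraints, and hence $W_{MM}$, unchanged.

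## 6 Conclusion and Future Directions

Under imbalanced pretraining, the stable rank of the training centers has an explicit critical value. Flat spectra on its two sides lead gradient descent to limits with opposite test behavior.

Our results are asymptotic, concern one linear attention layer with two count levels, and have not been tested experimentally. We have not found the exact alignment when $q$ is of order $\sqrt K$, or the time at which ICL is lost. It is also open whether softmax attention has a similar transition.

## A Analysis of the Max-Margin Solution

When considering one task, we drop $\tau$ and label its query class $1$. Put $u(\alpha)=\mathrm{Proj}_Q(\alpha x)$. As a squared distance to a convex set, $\ell$ is convex, and
$$\ell'(\alpha)=2\alpha-\frac{2\langle u(\alpha),x\rangle}{\|x\|^2},\qquad|\ell'|\le2\sqrt\ell,\qquad \ell'\text{ is 2-Lipschitz}.\tag{1}$$

### A.1 Concentration Bounds for Training Tasks

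Let $Z=[z_1,\dots,z_K]$. Let $\mathcal S$ be the span of the centers, and $\mathcal H$ the span of the centers and the $z_k$. Let $Z_\perp$ be the projection of $Z$ onto $\mathcal S^\perp$. Since $K\gg\log d$ and $B\le d^2$, standard Gaussian and spherical tail bounds give the following w.h.p., uniformly over all tasks.

- **(E1)** Each center has squared norm $\nu+o(1)$, and each noise vector has squared norm $1+o(1)$. All inner products between distinct such vectors are $o(1)$.
- **(E2)** The singular values of $Z$ and $Z_\perp$ lie in $[1/2,2]$. Each of $Z-Z_\perp$, $\mathrm{Proj}_{\mathcal H}z$, and the projection of $z_1$ onto $\mathcal S+\mathrm{span}\{z_k:k\ne1\}$ has norm at most $C\sqrt{K/d}$.
- **(E3)** $|\langle u(0),z\rangle|\le C\sqrt{\log d/d}\,\|u(0)\|$. This uses the independence of $u(0)$ and $z$.

We work on this event in Appendices A–C. It has four consequences.

First, for $y\in\mathcal S$ let $\tilde y=y-Z_\perp(Z_\perp^\top Z_\perp)^{-1}Z^\top y$. Then $Z^\top\tilde y=0$ and $\tilde y-y\perp\mathcal S$, so
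$$h_k^\top\tilde y=S_k\langle\mu_k,y\rangle\ \ \forall k,\qquad\|\tilde y-y\|=o(1)\|y\|.\tag2$$

Second, rescale the component of $z_1$ orthogonal to $\mathcal S$ and the other $z_k$. This gives a vector $p\perp\mathcal S$ with
$$\langle z_k,p\rangle=\mathbf 1\{k=1\},\qquad\|p\|^2\|z_1\|^2\le1+CK/d.\tag3$$
For a rare query, $p\in Q$, and hence $\ell(\alpha)\le C(1+\alpha^2)$.

Third, for a rare query, the average of the other rare $h_k$ has norm $o(1)$ by (E1). Averaging their constraints gives
$$h_1^\top u\ge1-o(1)\|u\|\qquad\forall u\in Q.\tag4$$

Fourth, for a frequent query, (E1) gives $\alpha x+Ch_1/q^2\in Q$ for all $\alpha\ge0$. Let $L_F$ and $L_R$ be the sums of $\ell_\tau$ over frequent and rare queries. Then
$$L_F(\alpha)\le CB/q^2,\qquad|L_F'(\alpha)|\le CB/q\qquad(\alpha\ge0).\tag5$$
By convexity, $L_F'(\alpha)\le CB/q$ also for $\alpha<0$.

### A.2 Decoupling the Tasks

Apply Gram–Schmidt to $(x_\tau,h_{\tau,1},\dots,h_{\tau,K})$ to obtain $O_\tau\in\mathbb R^{d\times(K+1)}$, with first column $\hat x_\tau=x_\tau/\|x_\tau\|$. By rotation invariance, these are independent Haar frames. Define $T_\tau W=O_\tau^\top W\hat x_\tau$, and stack these maps into $T$. Let $\Pi$ be the projection onto traceless matrices, and put
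$$G=T\Pi T^*,\qquad\vartheta=\|G-I\|.$$

**Lemma A.1.** *$\mathbb E\vartheta\le C\sqrt{BK}\log d/d$.*

*Proof.* We adapt the decoupling argument for independent columns in Vershynin [2012]. The blocks of $G$ are
$$G_{\tau\tau'}=\langle\hat x_\tau,\hat x_{\tau'}\rangle O_\tau^\top O_{\tau'}-e_1e_1^\top/d .$$
Diagonal blocks are within $1/d$ of the identity. For $\tau\ne\tau'$, we have $\langle\hat x_\tau,\hat x_{\tau'}\rangle^2\le C\log d/d$ and $\|O_\tau^\top O_{\tau'}\|^2\le CK/d$, except with probability $d^{-10}$. Every block has norm at most one, so
$$\mathbb E\max_{\tau\ne\tau'}\|G_{\tau\tau'}\|^2\le CK\log d/d^2.$$

For fixed traceless $N$, spherical moments give $\mathbb E(\hat x^\top N\hat x)^2\le2\|N\|_F^2/d^2$. Every other column $o$ of the frame satisfies $\mathbb E(o^\top N\hat x)^2\le\|N\|_F^2/(d(d-1))$. Therefore
$$\mathbb E\|T_\tau N\|^2\le CK\|N\|_F^2/d^2.$$

The off-diagonal part of $G$ is four times the average of its submatrices $G_{J^cJ}$, padded with zeros, over all $J\subseteq[B]$. Fix $J$ and condition on its tasks. The matrices $A_\tau=G_{\tau J}^\top G_{\tau J}$, $\tau\notin J$, are independent and positive semidefinite. For such $m\times m$ matrices, Tropp [2016] gives
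$$\mathbb E\Big\|\sum A_\tau\Big\|\le2\Big\|\sum\mathbb EA_\tau\Big\|+C\log(2m)\,\mathbb E\max\|A_\tau\|.$$
Taking $N=\Pi T_J^*v$ above shows that the conditional mean of $A_\tau$ has norm at most $CK\|G_{JJ}\|/d^2$. Also, $\|G_{JJ}\|\le1+\vartheta$ and $\|A_\tau\|\le B\max_{\tau'\ne\tau}\|G_{\tau\tau'}\|^2$. Hence
$$\mathbb E\|G_{J^cJ}\|^2\le\frac{CBK}{d^2}\big(1+\mathbb E\vartheta+\log^2d\big).$$
It follows that $\mathbb E\vartheta\le1/d+C(\sqrt{BK}\log d/d)\sqrt{1+\mathbb E\vartheta}$. Assumption 2.4 now gives the claim. □

### A.3 KKT Conditions

Let $\Psi(\alpha)=2d\alpha+L'(\alpha)$. This function is increasing and $2(d+B)$-Lipschitz.

**Lemma A.2.** *W.h.p. $W_{MM}$ exists, and $\hat\alpha=\mathrm{Tr}(W_{MM})/d$ satisfies*
$$|\Psi(\hat\alpha)|\le C\vartheta B,\qquad\|W_{MM}\|_F^2=d\hat\alpha^2+(1+O(\vartheta))L(\hat\alpha)\le CB.$$

*Proof.* We may assume $\vartheta\le1/4$. The constraints read $TW\in\mathcal Q$, where
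$$\mathcal Q=\prod_\tau\{v:\|x_\tau\|O_\tau v\in Q_\tau\}.$$
Put $\iota=T(I)=(e_1,\dots,e_1)$. Then $\|\iota\|^2=B$ and $L(\alpha)=\mathrm{dist}^2(\alpha\iota,\mathcal Q)$. The matrix $\Pi T^*G^{-1}\mathrm{Proj}_{\mathcal Q}(0)$ is feasible and has squared norm at most $2L(0)\le CB$.

The KKT conditions give $W_{MM}=T^*w$, with $-w$ normal to $\mathcal Q$ at $TW_{MM}$. Splitting off the trace yields
$$TW_{MM}=\hat\alpha\iota+Gw,\qquad d\hat\alpha=\langle w,\iota\rangle,\qquad\|W_{MM}\|_F^2=d\hat\alpha^2+w^\top Gw .$$
In particular, $\|w\|^2\le CB$. Let $R(v)=\mathrm{Proj}_{\mathcal Q}(v)-v$, which is 1-Lipschitz. The normality condition says $w=R(\hat\alpha\iota+(G-I)w)$, so
$$\|w-R(\hat\alpha\iota)\|\le\vartheta\|w\|.$$
Both claims follow from $\|R(\alpha\iota)\|^2=L(\alpha)$ and $\langle R(\alpha\iota),\iota\rangle=-L'(\alpha)/2$. □

### A.4 Proof of Proposition 3.2

Feasibility is Lemma A.2. For convergence we use the argument of Ji et al. [2020], with Frobenius norms throughout this paragraph. Let $\bar W=W_{MM}/\|W_{MM}\|$ have margin $\gamma$, and put $\Delta_t=W(t+1)-W(t)$. The loss $\mathcal L$ is positive, smooth and convex with infimum zero. Hence $\sum_t\|\Delta_t\|^2<\infty$ and $\|W(t)\|\to\infty$. For fixed $\eta>0$ and large $\|W\|$,
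$$\mathcal L\big((1+\eta)\|W\|\bar W\big)\le Ke^{-(1+\eta)\gamma\|W\|}\le B^{-1}\log(1+e^{-\gamma\|W\|})\le\mathcal L(W).$$
By convexity, for large $t$,
$$(1+\eta)\langle\Delta_t,\bar W\rangle\ge\frac{\langle\Delta_t,W(t)\rangle}{\|W(t)\|}\ge\|W(t+1)\|-\|W(t)\|-\frac{\|\Delta_t\|^2}{2\|W(t)\|}.$$
Summing over $t$ and letting $\eta\to0$ proves convergence in direction.

The first iterate is a positive multiple of $\sum_\tau(h_{\tau,k_\tau^\star}-\bar h_\tau)x_\tau^\top$, where $\bar h_\tau$ is the average of the $h_{\tau,k}$. By (E1), $\|\bar h_\tau\|=o(q)$. Writing the sum as $T^*w$, we obtain trace $(1+o(1))q\nu B_F$ and $\|w\|^2=(1+o(1))q^2\nu(1+\nu)B_F$. Its squared Frobenius norm is $\mathrm{Tr}(T^*w)^2/d+w^\top Gw$, and Lemma A.1 completes the proof. □

## B Proof of Theorem 3.3

### B.1 The Position of a Rare Center

The statistical dimension of a closed convex cone $\mathcal C\subseteq\mathbb R^K$ is
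$$\delta(\mathcal C)=\mathbb E\sup_{v\in\mathcal C}\big(2\langle\mathbf g,v\rangle-\|v\|^2\big),\qquad\mathbf g\sim\mathcal N(0,I_K).$$
We use Theorem I of Amelunxen et al. [2014] in the following form. If $\delta(\mathcal C)+m\ge(1+\varepsilon')K$, then a uniformly random $m$-dimensional subspace contains a nonzero point of $\mathcal C$ with probability at least $1-4e^{-\varepsilon'^2K/8}$. The supremum above is nonnegative, so a test vector that lies in $\mathcal C$ w.h.p. suffices to bound $\delta(\mathcal C)$ from below.

**Lemma B.1.** *There are constants $\gamma,\eta>0$ such that, w.h.p., every task with a rare query has the following property.*

*(a) In case (a), some unit $y\in\mathcal S$ satisfies $\langle\mu_1-S_k\mu_k,y\rangle\ge\gamma$ for all $k\ne1$.*

*(b) In case (b), $\mu_1=\sum_{k\in\mathcal F}b_k\mu_k$ for some $b\ge0$ with $\|b\|_1\le(1-\eta)q$ and $\|b\|_2\le1/\eta$.*

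*Proof.* Let $t$ attain the minimum defining $r_c$. Then $q^2t^2\le K$, and the first-order condition is $q^2t=F\,\mathbb E(g-t)_+$. Take $\eta$ small compared with $\varepsilon$.

(a) Let $\mathcal C$ consist of the $v$ such that
$$v_1\ge\eta\|v\|,\qquad(1+\eta)S_kv_k\le v_1\quad\forall k\ne1.$$
Choose $v_1=(1+\eta)qt+2\eta\sqrt K$, $v_k=\min\{g_k,t\}$ on $\mathcal F$, and $v_k=g_k$ elsewhere. W.h.p. this vector lies in $\mathcal C$, and its objective value is
$$\|\mathbf g\|^2-\|\mathbf g-v\|^2=K-v_1^2-F\,\mathbb E(g-t)_+^2+o_P(K).$$
Hence $\delta(\mathcal C)\ge K-r_c-C\eta K$.

Let $m$ count the $i$ with $\sigma_i^2\ge\varepsilon\sigma_1^2/2$. Then $m\ge\mathrm{sr}(\Sigma)-\varepsilon K/2\ge r_c+\varepsilon K/2$. So, except with probability $4e^{-cK}$, the span of the first $m$ columns of $U$ contains a nonzero $v\in\mathcal C$. After scaling, $v=My$ for a unit $y\in\mathcal S$, with $\|v\|\ge\sigma_1\sqrt{\varepsilon/2}$. Finally,
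$$v_1-S_kv_k\ge\frac{\eta v_1}{1+\eta}\ge\frac{\eta^2\|v\|}2.$$

(b) Here $r_c\ge\varepsilon K$, which forces $q\ge c\sqrt K$. Let $\mathcal C$ consist of the vectors equal to $-\beta$ in coordinate $1$, to $b$ on $\mathcal F$, and to zero elsewhere, where
$$b\ge0,\qquad\|b\|_1\le(1-\eta)q\beta,\qquad\eta\|b\|_2\le\beta.$$
Choose $b_k=(g_k-t)_+$ and $\beta=qt/(1-\eta)+2\eta\sqrt K$. Since $\|b\|_1=q^2t+o_P(K)$, this vector lies in $\mathcal C$ w.h.p. Its objective value is
$$F\,\mathbb E(g-t)_+^2+2q^2t^2-\beta^2+o_P(K).$$
Hence $\delta(\mathcal C)\ge r_c-C\eta K$. The kernel of $M^\top$ is a uniformly random subspace of dimension at least $K-r_c+\varepsilon K$. Except with probability $4e^{-cK}$, it contains a nonzero point of $\mathcal C$. That point has $\beta>0$, and we rescale it to $\beta=1$.

A union bound over tasks completes both parts. □

### B.2 Above the Critical Rank

Consider a rare query, and take $y$ from Lemma B.1(a). By (2) and (3), $(\gamma\tilde y+p)/(1+\gamma^2)\in Q$. Thus $\|u(0)\|\le(1+\gamma^2)^{-1/2}+o(1)$. By (4),
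$$\langle\mu_1,u(0)\rangle\ge1-\|z_1\|\|u(0)\|-o(1)\ge c.$$
Then (1) and (E3) give $\ell'(0)\le-c$. Together with (5), this yields $\Psi(0)\le-cB$.

By Lemmas A.1 and A.2, $\Psi(\hat\alpha)=o_P(B)$. Since $\Psi$ is increasing and $2(d+B)$-Lipschitz, w.h.p. $\hat\alpha\ge cB/(d+B)$. Using $\|W_{MM}\|_F^2\le CB$, we conclude that $\rho(W_{MM})\ge c\rho_0$. □

### B.3 Below the Critical Rank

Consider a rare query and $0\le\alpha\le\eta/4$. Put $u'=\mathrm{Proj}_Q(\alpha\mu_1)$, which has bounded norm, and $m=\langle\mu_1,u'\rangle$. We first show
$$m\le C(q^{-1/2}+K/d).\tag6$$

Let $t'=\max_{k\in\mathcal F}h_k^\top u'$. Substitute $\mu_k=h_k/q-z_k/\sqrt q$ into Lemma B.1(b) and use $\|Z\|\le2$. This gives
$$m\le(1-\eta)t'_++C_1/\sqrt q.$$
If $m\le C_1/\sqrt q$, then (6) holds. Otherwise $t'\ge(1+\eta)(m-C_1/\sqrt q)$, and feasibility of $u'$ gives
$$\langle z_1,u'\rangle\ge1+t'-m\ge1+\eta m-2C_1/\sqrt q.$$
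On the other hand, $p\in Q$ and $p\perp\mu_1$, so optimality of $u'$ gives $\|u'\|^2-2\alpha m\le\|p\|^2$. Combining these bounds with (3) and $\|z_1\|^2\le2$,
$$1+2\eta m-\frac{4C_1}{\sqrt q}\le\|z_1\|^2\|u'\|^2\le1+\frac{CK}d+4\alpha m.$$
Since $4\alpha\le\eta$, this proves (6).

The set $Q$ is invariant under translations in $\mathcal H^\perp$. By (E2) and the Lipschitz property of projections,
$$\|u(\alpha)-u'-\alpha z\|=o(1)\alpha.$$
Moreover, $u'-u(0)$ lies in $\mathcal H$ and has norm at most $C\alpha$. Hence $\langle u',z\rangle=\langle u(0),z\rangle+o(1)\alpha$. With (6) and (E3), we get
$$\langle u(\alpha),x\rangle\le(1+o(1))\alpha+C\zeta .$$
Because $\|x\|^2=1+\nu+o(1)$, equation (1) gives $\ell'(\alpha)\ge c\alpha-C\zeta$.

Summing over tasks and using (5), we find $\Psi(\alpha)\ge c(d+B)\alpha-C\zeta B$ on $[0,\eta/4]$. By monotonicity and Lemma A.2, w.h.p.
$$\hat\alpha\le C(\zeta+\vartheta)\frac B{d+B}.$$
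If $\hat\alpha\le0$, there is nothing to prove. Otherwise $\hat\alpha=o_P(1)$. Every rare query has $\mathrm{dist}(0,Q)\ge1/\|h_1-h_k\|\ge c$, where $k$ is another rare class. Thus $L(\hat\alpha)\ge cB$, and so $\|W_{MM}\|_F^2\ge cB$. This gives $\rho(W_{MM})\le C(\zeta+\vartheta)\rho_0$, and $\vartheta=O_P(\zeta)$ by Lemma A.1. □

## C Proof of Theorem 3.5

It suffices to prove the theorem along subsequences on which $\nu$ and $\omega$ converge. Consider a task with a rare query. Let $y^\circ$ be the projection of $\mu_1$ onto the cone generated by the frequent centers, and put $y=\mu_1-y^\circ$. Then $y\perp y^\circ$, and $\langle\mu_k,y\rangle\le0$ for $k\in\mathcal F$.

### C.1 Projection onto the Frequent Centers

**Lemma C.1.** *We have $\|y\|^2=\omega+o_P(1)$, and $|\langle\mu_k,y\rangle|=o_P(1)$ uniformly over rare $k\ne1$. Moreover, some $b\ge0$ satisfies*
$$\Big\|\sum_{k\in\mathcal F}b_k\mu_k-y^\circ\Big\|=o_P(1),\qquad\|b\|_2=o\big(\min\{\sqrt q,\ q/\sqrt K\}\big).$$

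*Proof.* For $\eta\ge0$, consider the objective $\|\mu_1-\sum_{k\in\mathcal F}b_k\mu_k\|^2+\eta\|b\|^2$. Let $D_\eta$ be its minimum over $b\ge0$, so $D_0=\|y\|^2$. Let $D_\eta(A)$ be its minimum over $b$ of arbitrary signs supported on $A\subseteq\mathcal F$.

*Step 1: $D_\eta$ has the law of $D_\eta(A)$ for an independent uniform subset $A$.* This rests on the classical partition argument of Samelson et al. [1958]. For $\eta>0$, the objective is $b^\top Hb-2f^\top b$ plus a constant, with $H\succ0$. Let $b^A$ be its minimizer supported on $A$.

For generic $f$, the numbers $b^A_k$ for $k\in A$ and $(Hb^A-f)_k$ for $k\notin A$ are all nonzero. By the KKT conditions, $b^A$ is the unique minimizer over the orthant given by their signs. Its support is $A$, so distinct subsets give distinct orthants. There are $2^F$ of each. Hence the orthant minima and the values $D_\eta(A)$ form the same multiset.

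By continuity, this holds for every $f$, and then for $\eta=0$. The law of the centers is invariant under individual sign changes, so all orthant minima have the same law. This proves Step 1.

*Step 2: distance to a random span.* Condition on $A$, which has size $a+o(K)$ w.h.p. For $s\in\mathbb R_+^K$, define
$$\mathcal D(s)=\min_{\mathrm{supp}\,b\subseteq A}(e_1-b)^\top U\,\mathrm{diag}(s)\,U^\top(e_1-b).$$
Define $\kappa(s)$ as in Section 3.3, with $s_i$ in place of $\sigma_i^2$. Suppose $s$ has at least $a+cK$ nonzero entries, all in a fixed interval $[\eta,C]$ with $\eta>0$. We claim that
$$\mathcal D(s)=\frac{a\kappa(s)}{K-a}+o_P(1).\tag7$$
This is a version of the sketching formula of Dereziński et al. [2020], and we include a proof.

Realize the span of the rows of $U$ indexed by $A$ as the row space of a standard Gaussian $|A|\times K$ matrix $\Omega$ with columns $g_i$. Let $P$ project onto the row space of $\Omega\,\mathrm{diag}(\sqrt s)$. Put $H=\sum_js_jg_jg_j^\top$ and $H_i=H-s_ig_ig_i^\top$. By Sherman–Morrison,
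$$P_{ii}=\frac{s_i\xi_i}{1+s_i\xi_i},\qquad\xi_i=g_i^\top H_i^{-1}g_i .$$
Gaussian singular value bounds place the eigenvalues of $H$ and of all $H_i$ in $[cK,CK]$ w.h.p. The Hanson–Wright inequality and eigenvalue interlacing then give $\max_i|\xi_i-\mathrm{Tr}H^{-1}|=o_P(1)$.

The function $\varphi_s(t)=K^{-1}\sum_is_i/(s_i+t)$ has slope at most $-c$ on bounded intervals. Since $\sum_iP_{ii}=|A|$, we get $1/\mathrm{Tr}H^{-1}=\kappa(s)+o_P(1)$. Hence the matrix $N=\mathrm{diag}(\sqrt s)(I-P)\mathrm{diag}(\sqrt s)$ has trace $a\kappa(s)+o_P(K)$.

This matrix has bounded norm and annihilates the rows of $U$ indexed by $A$. Given those rows, the first row $U_1$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathcal D(s)=U_1^\top NU_1$ has conditional mean $\mathrm{Tr}N/(K-|A|)$ and variance $O(1/K)$. This proves (7).

*Step 3: general spectra.* Put $s_i^+=\sigma_i^2+\eta$ and $s_i^-=\sigma_i^2\mathbf 1\{\sigma_i^2\ge\eta\}$. Then
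$$\mathcal D(s^-)\le D_0(A)\le D_\eta(A)\le\mathcal D(s^+).$$
Equation (7) applies to $s^+$. After passing to a further subsequence, either it applies to $s^-$, or $s^-$ has at most $a+o(K)$ nonzero entries. In the latter case $\kappa(s^-)\to0$, so the lower bound in (7) holds trivially.

Changing each $s_i$ by at most $\eta$ changes $\varphi_s(t)$ by at most $\eta/t$. With the slope bound, this gives $|\kappa(s^\pm)-\kappa|\le C\sqrt\eta$, where $C$ does not depend on small $\eta$. By Step 1, both $D_0$ and $D_\eta$ are within $C\sqrt\eta+o_P(1)$ of $\omega$. This proves the first claim.

The minimizer $b$ for $D_\eta$ has $\|b\|^2\le\sigma_1^2/\eta$. The Pythagorean inequality for convex projections gives $\|\sum b_k\mu_k-y^\circ\|^2\le D_\eta-D_0$. Letting $\eta\to0$ slowly enough proves the last claim.

Finally, condition on $V$ and the rows of $U$ in $\mathcal F\cup\{1\}$, which determine $y$. Each remaining row is uniform on the unit sphere of a subspace of dimension $K-F-1$. Therefore $\max_k|\langle\mu_k,y\rangle|=O_P(\sqrt{\log K/K})$ over those rows. □

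### C.2 The Cost of One Task

**Lemma C.2.** *For a rare query and fixed $\alpha>-1$, we have $\ell(\alpha)=\bar\ell(\alpha)+o_P(1)$, where*
$$\bar\ell(\alpha)=\frac1{1+\nu}\Big(\alpha^2(\nu-\omega)+\frac{(1-\alpha\omega)_+^2}{1+\omega}\Big).$$

*Proof.* Put $\lambda=(1-\alpha\omega)_+/(1+\omega)$. Then $\alpha+\lambda\ge0$ and $(\alpha+\lambda)\omega+\lambda\ge1$. We must show that $\mathrm{dist}^2(\alpha x,Q)=E+o_P(1)$, where $E=\alpha^2(\nu-\omega)+\lambda^2(1+\omega)$.

For the upper bound, fix $\eta>0$ and take
$$u=(\alpha+\lambda)\tilde y+(\lambda+\eta)p+\alpha\,\mathrm{Proj}_{\mathcal H^\perp}z.$$
By (2), (3) and Lemma C.1, every margin of $u$ is at least $1+\eta-o_P(1)$. So $u\in Q$ w.h.p. Also,
$$\|u-\alpha x\|^2=\|\lambda y-\alpha y^\circ\|^2+(\lambda+\eta)^2+o_P(1)=E+O(\eta)+o_P(1).$$

For the lower bound, take $u=u(\alpha)$, which has bounded norm. With $b$ from Lemma C.1, the constraints $h_k^\top u\le h_1^\top u$ give
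$$\langle y^\circ,u\rangle\le\frac{\|b\|_1}q|h_1^\top u|+\frac{C\|b\|_2}{\sqrt q}+o_P(1)=o_P(1).$$
Let $\psi=\lambda h_1-(\alpha+\lambda)y^\circ=\lambda(y+z_1)-\alpha y^\circ$. By (4), $\langle\psi,u\rangle\ge\lambda-o_P(1)$. By (E1), (E2) and Lemma C.1,
$$\|\psi\|^2=E+o_P(1),\qquad\langle\psi,x\rangle=\lambda\omega-\alpha(\nu-\omega)+o_P(1).$$
Since $\lambda(1-\alpha\omega)=\lambda^2(1+\omega)$, we obtain $\langle\psi,u-\alpha x\rangle\ge E-o_P(1)$. Therefore
$$\|u-\alpha x\|^2\ge2\langle\psi,u-\alpha x\rangle-\|\psi\|^2\ge E-o_P(1).\qquad\square$$

### C.3 Solving the Scalar Problem

For fixed $\alpha$, the costs of rare queries are identically distributed, and they are bounded on the event of Appendix A.1. Lemma C.2 and Markov's inequality give $L_R(\alpha)/B_R=\bar\ell(\alpha)+o_P(1)$. These functions are convex and $\bar\ell$ is continuously differentiable. Their derivatives therefore also converge, uniformly on compact subsets of $(-1,\infty)$.

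Let $J(\alpha)=d\alpha^2+B_R\bar\ell(\alpha)$. By (5), on such compact sets $\Psi\le J'+o_P(B)$, and $\Psi=J'+o_P(B)$ for $\alpha\ge0$. The minimizer and minimum of $J$ are
$$\alpha_\star=\frac{B_R\,\omega}{d(1+\nu)(1+\omega)(1+X+Y)},\qquad J(\alpha_\star)=\frac{B_R(1+Y)}{(1+\nu)(1+\omega)(1+X+Y)}.$$
Either hypothesis of the theorem gives $1+Y\ge c(1+B/d)$. Consequently $J'$ has slope at least $c(d+B)$, $\ 0\le\alpha_\star\le CB/(d+B)$, and $J(\alpha_\star)\ge cB$.

Fix $\eta\in(0,1)$. W.h.p., $\Psi\ge c\eta B$ at $\alpha_\star+\eta B/(d+B)$ and $\Psi\le-c\eta B$ at $\alpha_\star-\eta B/(d+B)$. Since $\Psi$ is increasing and $\Psi(\hat\alpha)=o_P(B)$,
$$\hat\alpha=\alpha_\star+o_P\Big(\frac B{d+B}\Big).$$
On bounded intervals $|L'|\le CB$, so Lemma A.2 gives $\|W_{MM}\|_F^2=J(\alpha_\star)+o_P(B)$. Hence $\rho(W_{MM})=d\alpha_\star/\sqrt{J(\alpha_\star)}+o_P(\rho_0)$, which is the stated formula. □

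## D Proofs of Proposition 3.1 and Corollary 3.4

*Proof of Proposition 3.1.* Normalize $\|W\|_F=1$ and label the query class $1$. Put $y=Wx$, and compare the scores $h_k^\top y/S$. Let
$$v=\mu_1/\|\mu_1\|,\qquad\varsigma=\sqrt{(\nu'+1)(\nu'+1/S)}\,/d.$$

Since $\mathrm{sr}(\Lambda)\to\infty$, we have $\|\mu_1\|^2=(1+o_P(1))\nu'$. The direction of $x$ is uniform. A standard Gaussian $\mathbf g\in\mathbb R^d$ satisfies $\mathbb E\|W\mathbf g\|^2=1$ and, by a Chernoff bound, $\mathbb P(\|W\mathbf g\|^2\le t)\le\sqrt{et}$. Thus $d\|y\|^2/(\nu'+1)$ is bounded away from zero and infinity in probability.

Second moments give $v^\top Wv=\rho(W)/d+O_P(1/d)$, $\ v^\top Wz=O_P(1/d)$, and $z_1^\top y=O_P(\|y\|/\sqrt d)$. So both $\mu_1^\top y$ and the correct score equal
$$\varsigma\big((1+o_P(1))\Gamma+O_P(1)\big).\tag8$$

Given $V$, $z$ and the first row $U_1$, the vector $(\mu_k^\top y)_{k\ne1}$ is uniform on a sphere of radius $r=\|(I-U_1U_1^\top)\Lambda V^\top y\|$. Given only $U_1$, $v$ and $z$, we can write
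$$V^\top y=(v^\top y)f+\sqrt{\|y\|^2-(v^\top y)^2}\;\xi,$$
where $f=\Lambda^\top U_1/\|\Lambda^\top U_1\|$ and $\xi$ is uniform on the unit sphere of $f^\perp$. The stable rank assumption gives $\|\Lambda\|^2\le C\nu'$ and $\|(I-U_1U_1^\top)\Lambda\xi\|^2=(1+o_P(1))K\nu'/d$. By the triangle inequality,
$$\varrho:=\Big(\frac{r^2}K+\frac{\|y\|^2}{Sd}\Big)^{1/2}=(1+o_P(1))\|y\|\sqrt{\frac{\nu'+1/S}d}+O_P\Big(\frac{\varsigma(1+|\Gamma|)}{\sqrt K}\Big).$$
The first term has exact order $\varsigma$ in probability.

Represent the uniform vector $(\mu_k^\top y)_{k\ne1}$ as a normalized Gaussian vector, and add the independent Gaussian context noise. The largest score among competitors with at most $S$ examples is $O_P(\varrho\sqrt{\log K})$. Among any fixed set of $cK$ competitors with exactly $S$ examples, it is $(1+o_P(1))\varrho\sqrt{2\log K}$.

Comparing with (8) proves (a), and proves (b) when $\Gamma$ is bounded below. Along a subsequence with $\Gamma\to-\infty$, the correct score is negative w.h.p. and the largest competing score is positive. This completes (b). □

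*Proof of Corollary 3.4.* The conditions on $B$ give $\rho_0\ge\sqrt B/2\gg\sqrt{\log K}$ and $\zeta\rho_0=O(1)$. Since $\nu'=\nu$, the ratio $\Gamma/\rho(W)$ lies between two positive constants for every $S\ge1$. The three claims follow from Proposition 3.1, combined with Proposition 3.2 and the two parts of Theorem 3.3. In the training distribution, at least $c_0K$ classes share the count of the query class, so Proposition 3.1(b) applies there as well. □
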